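\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\tto{\rightrightarrows}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\lm{\lambda}
\def\al{\alpha}
\def\dd{\delta}
\def\ox{\bar x}
\def\oy{\bar y}
\def\op{\bar p}
\def\ou{\bar u}
\def\gph{\operatorname{gph}}
\def\cl{\operatorname{cl}}
\def\dist{\operatorname{dist}}
\def\h{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf\large A Finite-Valued Kirszbraun-Type Theorem for Semismooth$^*$ Multifunctions with Applications to Parameterized Coincidence Points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The covering property guarantees that a parameterized generalized equation is solvable, but not that a solution can be followed continuously, even along a single path of parameters. We show that in Euclidean spaces semismoothness$^*$ reduces this difficulty to finite branching. The main theorem concerns a compact-valued $\lm$-Lipschitzian multifunction on an open convex set whose graph is semismooth$^*$ at every point. For every $\mu>\lm$, each partially defined $\lm$-Lipschitzian selection is contained in a finite-valued $\mu$-Lipschitzian selection. No convexity, definability, or stratification is assumed. Consequently, a closed mapping that is semismooth$^*$ around a point has a finite-valued local right inverse with Lipschitz modulus $1/\al$ for every positive $\al$ below its covering constant. For such mappings, the solvability theorem of Arutyunov, Mordukhovich, and Zhukovskiy for generalized equations depending continuously on a parameter holds with a continuous finite-valued solution, the same threshold, and the same error bound constant. For a scalar parameter there is a continuous single-valued solution. Examples show that semismoothness$^*$ cannot be omitted, that $\mu=\lm$ is impossible in general, and that the number of values may have to be unbounded.}

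\section{Introduction and Initial Discussions}

This paper is concerned with the {\em parameterized coincidence point problem}
\begin{equation}\label{cp}
F(x)\cap G(x,p)\ne\emptyset
\end{equation}
and with its principal special case, the {\em parameterized generalized equation}
\begin{equation}\label{ge}
0\in F(x)-g(x,p).
\end{equation}
Here $F\colon\R^n\tto\R^m$, and $p$ runs over a topological space $P$. Since Robinson's work \cite{rob}, models of this kind have been used to treat constraint systems, variational inequalities, and optimality conditions; see \cite{dr}.

Arutyunov, Mordukhovich, and Zhukovskiy \cite{amz} proved, in Asplund spaces, that \eqref{cp} remains solvable near a reference parameter $\op$ when the Lipschitz modulus $\ell$ of $G(\cdot,p)$ is less than the covering constant $\widehat\al$ of $F$. For \eqref{ge} and any $\al\in(\ell,\widehat\al)$, their theorem gives a solution $\sigma(p)$ with
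\begin{equation}\label{eb}
|\sigma(p)-\ox|\le\frac{|g(\ox,p)-g(\ox,\op)|}{\al-\ell},
\end{equation}
where $\ox$ is the reference solution. They observed that $\sigma$ cannot always be made continuous and asked for conditions ensuring continuity and further regularity of solutions.

Continuity can fail for different reasons. One is {\em branching}. The mapping $F(x)=x^2/|x|$, $F(0)=0$, of the complex plane is covering, but its two inverse branches are interchanged along every circle around the origin.\footnote{This is the positively homogeneous version of \cite[Example~4.2]{amz}. The factor $1/|x|$ is needed to make the covering constant at the origin positive.} Here the pair of solutions still moves in a Lipschitzian way. A more serious reason is {\em drift}: small loops of the parameter may force all solutions to travel a long distance. Then no continuous solution exists, even for a scalar parameter and even with finitely many values allowed; see Example~\ref{drift}.

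Classical positive results impose assumptions that exclude both phenomena. Continuous right inverses exist for smooth mappings with surjective derivatives \cite{bg}, for metrically regular mappings with locally convex-valued inverses \cite{don}, and for Lipschitzian mappings whose Clarke Jacobians have full rank \cite{aiz}. The theory of Lipschitzian selections likewise deals with convex values, from the Steiner point \cite{af} to the results of \cite{fs,pr}, and its constants depend on the dimension. Branching has been studied for square systems, where the solutions are already isolated; see Fusek \cite{fus} and the recent work of Ouyang and Milzarek \cite{om}. In \eqref{cp} and \eqref{ge}, however, the solution sets may be nonconvex continua whose topology changes with $p$.

We prove that drift is excluded by one first-order condition, the {\em semismoothness}$^*$ of Gfrerer and Outrata \cite{go}, which was introduced for Newton's method. It is imposed at each point of the graph near the reference one, with no uniformity. Under this condition, for every $\al\in(0,\widehat\al)$, the inverse $F^{-1}$ has a {\em finite-valued} local selection with Lipschitz modulus $1/\al$. Since almost nothing is lost in the modulus, the selection survives every Lipschitzian perturbation with $\ell<\al$, semismooth or not. Hence \eqref{ge} has a continuous finite-valued solution all of whose values obey \eqref{eb}.

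The underlying selection theorem also extends prescribed partial selections, in the manner of Kirszbraun's theorem \cite{kir}. Its proof uses the indefinite form $|x|^2-|y|^2$, whose role in extension problems is familiar from Minty \cite{min}, and a function of the type introduced by Fitzpatrick \cite{fit}. We cut the graph by hypersurfaces that are almost orthogonal to it {\em with respect to this form}. Such cuts lower the dimension and barely change the Lipschitz modulus. Semismoothness$^*$ supplies the cuts outside an exceptional set and allows us to isolate the points of that set.

The paper is structured as follows. Section~\ref{prel} collects the tools from variational analysis. Section~\ref{sel} proves the selection theorem and discusses its sharpness. Section~\ref{coin} applies it to parameterized coincidence points. Section~\ref{pge} treats generalized equations and implicit functions and presents the example of drift. Section~\ref{conc} lists some open questions.

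\section{An Overview from Variational Analysis}\label{prel}

All spaces, except for the parameter space, are Euclidean with norm $|\cdot|$, and $B(z,r)$ is the open ball with center $z$ and radius $r$. Our general reference is \cite{rw}.

For a locally closed set $\Gamma$ and $z\in\Gamma$, the {\em regular normal cone} $\widehat N(z;\Gamma)$ consists of all $\xi$ with $\la\xi,z'-z\ra\le o(|z'-z|)$ for $z'\in\Gamma$. The {\em limiting normal cone} $N(z;\Gamma)$ consists of the limits of regular normals at points tending to $z$. We put $N(z;\Gamma):=\emptyset$ for $z\notin\Gamma$. The mapping $N(\cdot\,;\Gamma)$ has closed graph relative to $\Gamma$. Every limiting normal at $z$ is a limit of {\em proximal normals} $t(w-z')$ with $z'\to z$, where $t\ge0$ and $z'$ is the unique point of $\Gamma$ nearest to $w$; see \cite[6.16 and 6.18]{rw}.

Put $E:=\R^n\times\R^m$. To a multifunction $T\colon\R^m\tto\R^n$ we attach the set
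\[
\Gamma_T:=\{(x,y)\in E\mid x\in T(y)\},
\]
so that $\Gamma_{F^{-1}}=\gph F$. A {\em selection} of $T$ may be set-valued; it is a multifunction $T_0$ with $\emptyset\ne T_0(y)\subset T(y)$ on the set in question. We call $T$ {\em Lipschitz-like} with modulus $\lm$ around $(\oy,\ox)$, where $\ox\in T(\oy)$, if there are neighborhoods $U$ of $\ox$ and $V$ of $\oy$ with
\begin{equation}\label{lip}
\dist\big(x;T(y')\big)\le\lm|y-y'|\quad\mbox{for all }\;y,y'\in V,\;x\in T(y)\cap U.
\end{equation}
If \eqref{lip} holds with $U=\R^n$, then $T$ is {\em $\lm$-Lipschitzian} on $V$. Continuity of multifunctions refers to the Hausdorff distance.

We say that a locally closed set $\Gamma\subset E$ is {\em $\lm$-regular} if
\begin{equation}\label{reg}
|y^*|\le\lm|x^*|\quad\mbox{for all }\;(x^*,y^*)\in N(z;\Gamma)
\end{equation}
at every $z\in\Gamma$. By the Mordukhovich criterion (see \cite{m93} and \cite[Theorem~9.40]{rw}), if $\Gamma_T$ is closed around $z=(\ox,\oy)$, then the infimum of the moduli in \eqref{lip} is the least $\lm$ for which \eqref{reg} holds at $z$. For $T=F^{-1}$ this number is the reciprocal of the {\em covering constant}
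\[
\widehat\al(F,\ox,\oy)=\inf\big\{|x^*|\;\big|\;(x^*,y^*)\in N\big((\ox,\oy);\gph F\big),\;|y^*|=1\big\}.
\]
In finite dimensions this is the constant used in \cite{amz}. It is positive exactly when $F$ is covering, or metrically regular, around $(\ox,\oy)$. We need the following standard global form of the criterion.

\begin{Lemma}{\bf(global Lipschitz criterion).}\label{glob}
Let $V\subset\R^m$ be open and convex, and let $T\colon V\tto\R^n$ be such that $\Gamma_T$ is nonempty and closed in $\R^n\times V$. Then $T$ is $\lm$-Lipschitzian on $V$, and so has nonempty values, if and only if $\Gamma_T$ is $\lm$-regular.
\end{Lemma}
{\bf Proof}. Necessity follows from the local criterion. Conversely, let $x\in T(y)$, $y'\in V$, and $\lm'>\lm$. The set of $t\in[0,1]$ with $\dist(x;T(y+t(y'-y)))\le\lm't|y'-y|$ is closed and contains $0$. By the local criterion its largest element is $1$. Now let $\lm'\downarrow\lm$. \h

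A set $\Gamma$ is {\em semismooth}$^*$ at $a\in\Gamma$ if for every $\ve>0$ there is $r>0$ such that
\begin{equation}\label{ss}
|\la\xi,z-a\ra|\le\ve|\xi|\,|z-a|\quad\mbox{for all }\;z\in\Gamma\cap B(a,r),\;\xi\in N(z;\Gamma);
\end{equation}
see \cite[Section~3]{go}. A multifunction is {\em semismooth$^*$ around} a point of its graph if the graph is semismooth$^*$ at all of its points near that one. Examples are mappings whose graphs are finite unions of closed convex sets, locally Lipschitzian mappings that are semismooth in the sense of \cite{qs}, and mappings with closed subanalytic graphs. The property is preserved by adding a $C^1$ mapping. For these facts see \cite{go,jou}.

Finally, let $\partial f$ be the Clarke subdifferential of a locally Lipschitzian function $f$ on an open set $\Omega\subset E$. If $f$ is the maximum of a compact family of smooth functions, then $\partial f(z)$ is the convex hull of the active gradients \cite[Theorem~10.31]{rw}. Czarnecki and Rifford \cite{cr} proved that for every continuous $\theta\colon\Omega\to(0,\infty)$ there is $e\in C^\infty(\Omega)$ with
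\begin{equation}\label{smooth}
|e(z)-f(z)|\le\theta(z),\qquad\dist\big(\nabla e(z);\partial f(B(z,\theta(z))\cap\Omega)\big)\le\theta(z)
\end{equation}
for all $z\in\Omega$. Since $\partial f$ is upper semicontinuous with compact values, we can decrease $\theta$ so that the graph of $\nabla e$ lies in any prescribed open set containing the graph of $\partial f$.

\section{Finite-Valued Selection Theorem}\label{sel}

We say that a set $\Gamma\subset E$ is {\em $\lm$-thin} at $a=(x_a,y_a)\in\Gamma$ if
\begin{equation}\label{thin}
|x-x_a|\le\lm|y-y_a|\quad\mbox{for all }\;(x,y)\in\Gamma\;\mbox{ near }\;a.
\end{equation}
For $\Gamma=\Gamma_T$ this is {\em isolated calmness} of $T$ with modulus $\lm$. In particular, $x_a$ is then an isolated point of $T(y_a)$. The main result of the paper reads as follows.

\begin{Theorem}{\bf(finite-valued Lipschitzian selections).}\label{main}
Let $0\le\lm<\mu$.

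{\bf(i)} Let $V\subset\R^m$ be open and convex. Let $T\colon V\tto\R^n$ be $\lm$-Lipschitzian with nonempty compact values, and let $\Gamma_T$ be semismooth$^*$ at each of its points. Let $\varphi$ be a single-valued $\lm$-Lipschitzian selection of $T$ on a nonempty set $S\subset V$. Then $T$ has a finite-valued $\mu$-Lipschitzian selection $T_0$ on $V$ with $\varphi(y)\in T_0(y)$ for all $y\in S$.

{\bf(ii)} Let $T\colon\R^m\tto\R^n$ be closed, semismooth$^*$, and Lipschitz-like with modulus $\lm$ around $(\oy,\ox)$. Then $T$ has a finite-valued $\mu$-Lipschitzian selection $T_0$ on an open ball centered at $\oy$ with $T_0(\oy)=\{\ox\}$.

In both cases $T_0$ can be chosen so that $\Gamma_{T_0}$ is $\mu$-thin at each of its points.
\end{Theorem}

The proof is an induction, for which we need two more notions. We call $\Gamma$ {\em $\lm$-semismooth} at $a$ if it satisfies the definition \eqref{ss} restricted to the points $z=(x,y)$ with $|x-x_a|>\lm|y-y_a|$. This holds if $\Gamma$ is semismooth$^*$ at $a$, and it holds vacuously if $\Gamma$ is $\lm$-thin at $a$.

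We say that $\Gamma$ has {\em codimension at least $k$} at $a$ if, near $a$, it lies in a finite union of $C^1$ submanifolds $M_j\subset E$ of codimension $k$ passing through $a$. We always choose this family so that no member can be dropped on any neighborhood of $a$. Then for each $j$ there are points of $\Gamma$, arbitrarily close to $a$, around which $\Gamma\subset M_j$. At these points all normals to $M_j$ are regular normals to $\Gamma$. Passing to the limit gives
\begin{equation}\label{man}
N(a;M_j)\subset N(a;\Gamma)\quad\mbox{for every }\;j.
\end{equation}

\begin{Lemma}{\bf(raising the codimension).}\label{step}
Let $O\subset E$ be open, let $\emptyset\ne A\subset\Gamma\subset O$ be closed relative to $O$, and let $0\le\lm<\mu$. Suppose that:
\begin{itemize}
\item $\Gamma$ is $\lm$-regular, and it is $\lm$-semismooth at each of its points;
\item $A$ is $\lm$-thin at each of its points;
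\item $\Gamma$ has codimension at least $k$ at each point of $\Gamma\setminus A$.
\end{itemize}
Then there are relatively closed sets $Z$ and $\Gamma'$ with $A\subset Z\subset\Gamma'\subset\Gamma$ such that:
\begin{itemize}
\item $\Gamma'$ is $\mu$-regular;
\item $\Gamma'$ is $\mu$-thin at each point of $Z$;
\item $\Gamma'$ is $\lm$-semismooth and has codimension at least $k+1$ at each point of $\Gamma'\setminus Z$.
\end{itemize}
\end{Lemma}
{\bf Proof}. We split the argument into six steps.

\medskip\noindent{\bf Step~1:} {\em Admissible directions.} Replacing $y$ by $\kappa y$ with $\lm<\kappa<\mu$, we may assume that $\lm<1<\mu$. Put
\[
J(x,y):=(x,-y),\qquad q(z):=\la Jz,z\ra=|x|^2-|y|^2,
\]
\[
\dd:=\frac{1-\lm^2}{1+\lm^2},\qquad\dd':=\frac{\mu^2-1}{\mu^2+1},\qquad\ve:=\frac{\dd^2\dd'}{21}.
\]
In these terms, $\lm$-regularity means that $q(\xi)\ge\dd|\xi|^2$ for all normals $\xi$, and $\mu$-regularity means that $q(\xi)\ge-\dd'|\xi|^2$. For $u=(x,y)$, the inequality $|x|\le\lm|y|$ is equivalent to $q(u)\le-\dd|u|^2$, and $|x|\le\mu|y|$ is equivalent to $q(u)\le\dd'|u|^2$.

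Call a vector $\eta$ {\em admissible} at $z\in O$ if
\[
q(\eta)>-\ve|\eta|^2\quad\mbox{and}\quad|\la\xi,J\eta\ra|<\ve|\eta|\;\mbox{ for all unit vectors }\;\xi\in N(z;\Gamma).
\]
Admissible vectors are nonzero, and their nonzero multiples are admissible. The admissible pairs $(z,\eta)$ form an open set, because the normal cone mapping has closed graph. A smooth function is called admissible on a set if its gradient is admissible at each point of that set.

Let $\xi\in N(z;\Gamma)$, let $\eta$ be zero or admissible at $z$, and put $\omega:=\xi+\eta$. Then
\[
|\omega|\,|\xi|\ge\la\omega,J\xi\ra\ge\dd|\xi|^2-\ve|\xi|\big(|\omega|+|\xi|\big),
\]
so $(\dd-\ve)|\xi|\le(1+\ve)|\omega|$. Since $\ve\le\dd/21$, we obtain
\begin{equation}\label{sum}
|\xi|\le\frac2\dd|\omega|,\qquad|\eta|\le\frac3\dd|\omega|,\qquad
q(\omega)\ge-2\ve|\xi|\,|\eta|-\ve|\eta|^2\ge-\dd'|\omega|^2.
\end{equation}
In particular, no vector admissible at $z$ belongs to $N(z;\Gamma)$.

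\medskip\noindent{\bf Step~2:} {\em The exceptional set.} Let $Z$ be the union of $A$ and the set of points of $O$ at which no vector is admissible. This is a relatively closed subset of $\Gamma$. We claim that each $a\in Z$ has a ball $B(a,r)\subset O$ with the following two properties:
\begin{enumerate}
\item[(Z1)] If $z\in B(a,r)$ and $q(z-a)>-\ve|z-a|^2$, then $|\la\xi,z-a\ra|\le\ve^2|z-a|$ for all unit vectors $\xi\in N(z;\Gamma)$.
\item[(Z2)] If $z\in Z\cap B(a,r)$, then $q(z-a)\le-\ve|z-a|^2$.
\end{enumerate}
Property (Z1) follows from $\lm$-semismoothness, since $\ve<\dd$. For $z\in A$, property (Z2) follows from the thinness of $A$ when $a\in A$, and from its closedness when $a\notin A$. If (Z2) failed at some $z\in Z\setminus A$, then $J(z-a)$ would be admissible at $z$ by (Z1), which is impossible.

For $\nu=1,2,\ldots$ consider the set of $a\in Z$ such that $|a|\le\nu$, $B(a,1/\nu)\subset O$, and (Z1), (Z2) hold with $r=1/\nu$. These conditions are stable under limits in $a$, so the set is compact. Write it as a finite union of compact sets of diameter less than $1/\nu$. Listing all nonempty pieces for all $\nu$, we get compact sets $K_i$ and radii $r_i\to0$ such that
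\[
Z=\bigcup_iK_i,\qquad\operatorname{diam}K_i<r_i,
\]
and for every $a\in K_i$ the ball $B(a,r_i)$ lies in $O$ and satisfies (Z1) and (Z2).

\medskip\noindent{\bf Step~3:} {\em A collar around $Z$.} We construct an open set $\Omega\subset O\setminus Z$ and smooth admissible functions $e^-,e^+$ on $\Omega$ such that the open set
\[
C:=\{z\in\Omega\mid e^-(z)>0,\;e^+(z)>0\}
\]
has the following properties:
\begin{enumerate}
\item[(C1)] $\cl C\cap(O\setminus Z)\subset\Omega$, and $e^-\le(5/\ve)\dist(\cdot\,;Z)$ on $C$.
\item[(C2)] For each $a\in Z$, all $z$ near $a$ with $q(z-a)>\ve|z-a|^2$ belong to $C$.
\end{enumerate}
Put $\gamma:=\ve^2/128$ and define the continuous functions
\[
d_i(z):=\dist(z;K_i),\qquad\tau_i(z):=\min\{r_i,d_1(z),\ldots,d_{i-1}(z)\},
\]
\[
\rho_i(z):=\Big(\max\Big\{0,\;\max_{a\in K_i}q(z-a)\Big\}\Big)^{1/2}
\]
and the open sets
\[
\Omega_i:=\Big\{z\in E\;\Big|\;\frac\ve8d_i(z)<\rho_i(z)<2\gamma\tau_i(z)\Big\}.
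\]
On $\Omega_i$ we have $d_i<\ve\tau_i/8<r_i$, and hence $\Omega_i\subset O$.

We use the elementary implication
\begin{equation}\label{angle}
q(u)\ge0,\quad q(w)\le-\ve|w|^2\quad\Longrightarrow\quad|u-w|\ge\frac\ve4|u|.
\end{equation}
Indeed, $\ve|w|^2\le q(u)-q(w)\le|u-w|(|u|+|w|)$. If $|u-w|<\ve|u|/4$, then $\frac78|u|\le|w|\le\frac98|u|$, and this inequality would give $\frac{49}{64}\le\frac{17}{32}$.

Let $z\in\Omega_i$, and let $a\in K_i$ be {\em active}, that is, $q(z-a)=\rho_i(z)^2>0$. By (Z2) and \eqref{angle}, $|z-b|\ge\ve|z-a|/4$ for every $b\in Z\cap B(a,r_i)$. This covers all $b\in K_i$, so $|z-a|\le4d_i(z)/\ve<r_i/2$. The remaining points $b\in Z$ therefore satisfy $|z-b|\ge r_i/2>|z-a|$. Thus
\begin{equation}\label{far}
\dist(z;Z)\ge\frac\ve4|z-a|\ge\frac\ve4\max\{d_i(z),\rho_i(z)\}>0\quad\mbox{for }\;z\in\Omega_i.
\end{equation}
If $z\in\Omega_i\cap\Omega_j$ with $j<i$, then
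\[
\frac\ve4d_j(z)\le\dist(z;Z)\le d_i(z)<\frac\ve8d_j(z),
\]
which is absurd. So the sets $\Omega_i$ are pairwise disjoint and miss $Z$. They form a locally finite family in $O\setminus Z$, because $r_i\to0$.

Next we examine the subgradients of $\rho_i$ at $z\in\Omega_i$. Each has the form $Jv$ with $v=u/\rho_i(z)$, where $u=\sum_jt_ju_j$ is a convex combination of vectors $u_j=z-a_j$ with active $a_j$. Put
\[
\Delta:=\frac12\sum_{j,l}t_jt_l|u_j-u_l|^2=\sum_jt_j|u_j|^2-|u|^2.
\]
The same identity for the form $q$, together with (Z2), gives
\[
|u|^2\ge q(u)=\rho_i(z)^2-\frac12\sum_{j,l}t_jt_l\,q(a_j-a_l)\ge\rho_i(z)^2+\ve\Delta.
\]
Hence $\sum_jt_j|u_j|\le(1+1/\ve)^{1/2}|u|$. Applying (Z1) to each $a_j$, we get
\[
|v|\ge1,\qquad q(v)\ge0,\qquad|\la\xi,v\ra|\le\ve^2(1+1/\ve)^{1/2}|v|\le\frac\ve2|v|
\]
for all unit vectors $\xi\in N(z;\Gamma)$. If $|w|\le\ve/4$, then
\[
|v+w|\ge\Big(1-\frac\ve4\Big)|v|,\quad q(v+w)\ge-\Big(\frac\ve2+\frac{\ve^2}{16}\Big)|v|^2,\quad|\la\xi,v+w\ra|\le\frac{3\ve}4|v|,
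\]
and so $J(v+w)$ is admissible at $z$. Since $d_i$ and $\tau_i$ are $1$-Lipschitzian, it follows that all Clarke subgradients of $\rho_i-\ve d_i/4$ and of $\gamma\tau_i-\rho_i$ are admissible on $\Omega_i$.

Put $\Omega:=\bigcup_i\Omega_i$. By \eqref{smooth} there are smooth admissible functions $e^\pm$ on $\Omega$ with
\[
\Big|e^--\Big(\rho_i-\frac\ve4d_i\Big)\Big|\le\frac{\rho_i}4,\qquad\big|e^+-(\gamma\tau_i-\rho_i)\big|\le\frac{\rho_i}4\quad\mbox{on }\;\Omega_i.
\]
On the closure of $C\cap\Omega_i$ we have $\ve d_i/5\le\rho_i\le4\gamma\tau_i/3$, so the points of this closure outside $Z$ lie in $\Omega_i$. Local finiteness now gives the inclusion in (C1). The estimate in (C1) follows from $e^-\le5\rho_i/4$ and \eqref{far}.

To check (C2), take the least $i$ with $a\in K_i$. Then $\tau_i(a)>0$, and $\rho_i(a)=0$ by (Z2). If $z$ is close to $a$ and $q(z-a)>\ve|z-a|^2$, then $\ve d_i(z)<\rho_i(z)<\gamma\tau_i(z)/2$. This yields $z\in\Omega_i$ and $e^\pm(z)>0$.

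\medskip\noindent{\bf Step~4:} {\em Cutting the rest of the space.} For $z\in O\setminus Z$ let $s(z)$ be the supremum of the radii $s\le1$ such that:
\begin{itemize}
\item $B(z,s)\subset O\setminus Z$;
\item $B(z,s)$ lies in $\Omega$ or misses $\cl C$;
\item some basis of $E$ consists of vectors admissible at every point of $B(z,s)$.
\end{itemize}
The function $s$ is positive by (C1), the definition of $Z$, and the openness of admissibility. It is $1$-Lipschitzian, since the three conditions pass to any ball contained in $B(z,s)$. Choose an open parallelepiped $Q_z\subset B(z,s(z)/10)$ centered at $z$ whose face normals are admissible throughout $B(z,s(z)/2)$. If $\cl Q_z$ meets $\cl Q_w$, then $|z-w|\le\frac29s(w)$ and $s(z)\le\frac{11}9s(w)$. Hence
\begin{equation}\label{star}
\cl Q_z\cap\cl Q_w\ne\emptyset\quad\Longrightarrow\quad\cl Q_z\subset B\big(w,s(w)/2\big).
\end{equation}
Write $O\setminus Z$ as a locally finite union of compact sets, and cover each of them by finitely many $Q_z$ centered in it. By \eqref{star}, the resulting cover $Q_1,Q_2,\ldots$ of $O\setminus Z$ is locally finite.

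As in a binary space partition, we cut each parallelepiped along the extended faces of its predecessors. Let $\mathcal E_j$ consist of the affine functions with unit gradients that define the faces of those $Q_l$, $l\le j$, whose closures meet $\cl Q_j$. If $\cl Q_j$ meets $\cl C$, add $e^-$ and $e^+$ to $\mathcal E_j$. The family $\mathcal E_j$ is finite. By \eqref{star} and the choice of $s$, its members are smooth and admissible near $\cl Q_j$. The sets $C$ and
\[
D_j:=Q_j\setminus\Big(\cl C\cup\bigcup_{l<j}\cl Q_l\Big),\qquad j=1,2,\ldots,
\]
are open and pairwise disjoint. Define $\psi\colon O\to[0,\infty)$ by
\[
\psi:=\min\{e^-,e^+\}\;\mbox{ on }\;C,\qquad\psi:=\min_{e\in\mathcal E_j}|e|\;\mbox{ on }\;D_j,\qquad\psi:=0\;\mbox{ elsewhere}.
\]
This function has two properties:
\begin{enumerate}
\item[(P1)] It is continuous, and near each of its zeros $a$ we have $\psi(z)\le c|z-a|$ with some $c=c(a)$.
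\item[(P2)] Each $a\in O\setminus Z$ has a neighborhood and a finite family $\mathcal E(a)$ of smooth functions admissible there such that, for every $z$ in this neighborhood, $\psi(z)=|e(z)|$ for some $e\in\mathcal E(a)$. If $\psi(z)>0$, then $e$ can be chosen so that also $\psi\le|e|$ near $z$.
\end{enumerate}
To see (P1), note that at each boundary point of $D_j$ some member of $\mathcal E_j$ vanishes. At each boundary point of $C$ in $O\setminus Z$, one of $e^\pm$ vanishes. With local finiteness this proves (P1) on $O\setminus Z$. At the points of $Z$ we use the bound $\psi\le(5/\ve)\dist(\cdot\,;Z)$. It holds on $C$ by (C1). It holds on $D_j$ because there $\psi$ is at most the distance to the boundary of $Q_j$.

For (P2), let $\mathcal E(a)$ be the union of the families $\mathcal E_j$ with $a\in\cl Q_j$. The assertion is clear when $z$ lies in $C$ or in some $D_j$. Every other $z$ near $a$ lies on the boundary of $C$ or of some $Q_j$ with $a\in\cl Q_j$. Then $\psi$ and a member of $\mathcal E(a)$ both vanish at $z$.

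Now define
\[
\Gamma':=\{z\in\Gamma\mid\psi(z)=0\}.
\]
This set is relatively closed, contains $Z$, and misses $C$. By (C2) and $\ve\le\dd'$, it is $\mu$-thin at each point of $Z$.

\medskip\noindent{\bf Step~5:} {\em Normals to $\Gamma'$.} Let $z$ be the unique point of $\Gamma'$ nearest to some $w$. Fix a closed ball in $O$ centered at $z$, and let $z_\nu$ minimize $|\cdot-w|^2+\nu\psi^2$ over the part of $\Gamma$ in this ball. The minimum is at most $|z-w|^2$, so $\psi(z_\nu)\to0$ and $z_\nu\to z$.

Let $\nu$ be large. If $\psi(z_\nu)=0$, then $\psi^2$ has zero derivative at $z_\nu$ by (P1), and hence $w-z_\nu\in\widehat N(z_\nu;\Gamma)$. If $\psi(z_\nu)>0$, take the function $e$ given by (P2) at $z_\nu$. Then $z_\nu$ is a local minimizer of $|\cdot-w|^2+\nu e^2$ on $\Gamma$, so
\[
w-z_\nu-\nu e(z_\nu)\nabla e(z_\nu)\in\widehat N(z_\nu;\Gamma).
\]
By a diagonal argument, every $\omega\in N(z;\Gamma')$ at any $z\in\Gamma'$ has the form
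\begin{equation}\label{rep}
\omega=\lim_{\nu\to\infty}(\xi_\nu+\eta_\nu),\qquad\xi_\nu\in N(z_\nu;\Gamma),\quad z_\nu\to z.
\end{equation}
Here $\eta_\nu$ is zero or a multiple of $\nabla e_\nu(z_\nu)$, where $e_\nu$ is an admissible function from (P2) with $|e_\nu(z_\nu)|=\psi(z_\nu)$. The last inequality in \eqref{sum} now shows that $\Gamma'$ is $\mu$-regular.

\medskip\noindent{\bf Step~6:} {\em Semismoothness and codimension.} Fix $a\in\Gamma'\setminus Z$. Let $z\in\Gamma'$ be close to $a$, and let $\omega\in N(z;\Gamma')$. In \eqref{rep} we may take all $e_\nu$ from the finite family $\mathcal E(a)$. By \eqref{sum} we can pass to a subsequence and obtain
\[
\omega=\xi+\eta,\qquad\xi\in N(z;\Gamma),\qquad|\xi|+|\eta|\le5|\omega|/\dd,
\]
where $\eta$ is zero or a multiple of $\nabla e(z)$ for some $e\in\mathcal E(a)$ with $e(z)=0$. If $z$ is close enough to $a$, then also $e(a)=0$. Hence $\la\nabla e(z),z-a\ra=o(|z-a|)$, while $\nabla e(a)\ne0$. Combining this with the $\lm$-semismoothness of $\Gamma$, we see that $\Gamma'$ is $\lm$-semismooth at $a$.

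Since $a\notin A$, the set $\Gamma$ lies near $a$ in a finite union of manifolds $M_j$ of codimension $k$ satisfying \eqref{man}. By (P2), $\Gamma'$ lies near $a$ in the union of the sets $M_j\cap\{e=0\}$ with $e\in\mathcal E(a)$ and $e(a)=0$. The admissible vector $\nabla e(a)$ is not in $N(a;\Gamma)$, so it is not normal to $M_j$. Thus each of these sets is, near $a$, a $C^1$ manifold of codimension $k+1$. \h

\noindent{\bf Proof of Theorem~\ref{main}}. In case (i), put $O:=\R^n\times V$ and let $A$ be the closure in $O$ of $\{(\varphi(y),y)\mid y\in S\}$. In case (ii), let $O$ be a small open neighborhood of $(\ox,\oy)$ and put $A:=\{(\ox,\oy)\}$. In both cases $\Gamma:=\Gamma_T\cap O$ and $A$ satisfy the assumptions of Lemma~\ref{step} with $k=0$.

The pair $(\Gamma',Z)$ produced by the lemma satisfies its assumptions again, with the larger constant and with $k+1$ in place of $k$. We may therefore apply the lemma $n+1$ times along constants $\lm=\lm_0<\lm_1<\cdots<\lm_{n+1}=\mu$. This gives relatively closed sets $A\subset Z_0\subset\Gamma_0\subset\Gamma$ such that $\Gamma_0$ is $\mu$-regular, is $\mu$-thin at the points of $Z_0$, and has codimension at least $n+1$ at its other points.

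At any such other point, the normal cone would contain a subspace of dimension $n+1$ by \eqref{man}. It would thus contain a nonzero vector $(0,y^*)$, contradicting \eqref{reg}. Hence $\Gamma_0=Z_0$, and $\Gamma_0$ is $\mu$-thin at all of its points.

In case (i), define $T_0$ by $\Gamma_{T_0}=\Gamma_0$. By Lemma~\ref{glob}, it is $\mu$-Lipschitzian with nonempty values. These values are compact and consist of isolated points, so they are finite.

In case (ii), thinness at $(\ox,\oy)$ gives a small $r>0$ such that $|x-\ox|\le\mu|y-\oy|$ on the set $\Gamma_0\cap(B(\ox,2\mu r)\times B(\oy,r))$. This set is then $\mu$-regular and closed in $\R^n\times B(\oy,r)$. Taking it as $\Gamma_{T_0}$, we conclude as in case (i). \h

The proof uses only $\lm$-semismoothness of the graph. This weaker condition also holds for all single-valued $\lm$-Lipschitzian mappings.

The first corollary shows that the branching of $T_0$ is confined to a nowhere dense set.

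\begin{Corollary}{\bf(generic splitting).}
Near each point of a dense open subset of its domain, the selection $T_0$ from Theorem~{\rm\ref{main}} is a finite union of single-valued $\mu$-Lipschitzian selections.
\end{Corollary}
{\bf Proof}. Let $V_\nu$ be the set of $y$ such that, for every $x\in T_0(y)$, inequality \eqref{thin} with $a=(x,y)$ and modulus $\mu$ holds on $\Gamma_{T_0}\cap B(a,1/\nu)$. These sets cover the domain, and they are relatively closed because $T_0$ is continuous. By Baire's theorem, the union of their interiors is dense. If $y$ is interior to $V_\nu$ and $x\in T_0(y)$, then $y'\mapsto T_0(y')\cap B(x,1/(4\nu))$ is single-valued and $\mu$-Lipschitzian near $y$. These mappings exhaust $T_0$ near $y$. \h

The second corollary shows that finite-valued right inverses determine the covering constant exactly.

\begin{Corollary}{\bf(covering constant via right inverses).}
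Let $F\colon\R^n\tto\R^m$ be closed and semismooth$^*$ around $(\ox,\oy)\in\gph F$. Then $\widehat\al(F,\ox,\oy)$ is the supremum, with $\sup\emptyset:=0$, of all $\al>0$ having the following property: for each $(x,y)\in\gph F$ near $(\ox,\oy)$, the inverse $F^{-1}$ has a finite-valued $(1/\al)$-Lipschitzian selection near $y$ whose value at $y$ is $\{x\}$.
\end{Corollary}
{\bf Proof}. Every positive $\al<\widehat\al(F,\ox,\oy)$ has this property by Theorem~\ref{main}(ii). Conversely, such a selection forces $\al|y^*|\le|x^*|$ for each regular normal $(x^*,y^*)$ to $\gph F$ at $(x,y)$. Passing to the limit gives $\al\le\widehat\al(F,\ox,\oy)$. \h

Theorem~\ref{main}(i) has content even for a constant multifunction $T\equiv\Theta$, where $\Theta$ is compact and semismooth$^*$ at each point, for instance a compact $C^1$ manifold. It then says that Kirszbraun's theorem holds for mappings into $\Theta$ if finitely many values and an arbitrarily small loss of modulus are allowed. Both concessions are necessary.

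\begin{Example}{\bf(necessity of several values and of $\mu>\lm$).}
Let $S$ be the unit circle in $\R^2$, let $T\equiv S$ on $\R^2$, and let $\varphi(y):=y$ on $S$, so that $\lm=1$. Then $\varphi$ is contained neither in a continuous single-valued selection of $T$ nor in a finite-valued $1$-Lipschitzian one.
\end{Example}
{\bf Proof}. The first claim holds because the circle is not a retract of the plane. Suppose that $T_0$ is a finite-valued $1$-Lipschitzian selection containing $\varphi$. The sets $\{b\in S\mid T_0(b)\cap B(b,1/\nu)=\{b\}\}$ are closed and cover $S$, so one of them contains an arc. In this arc choose $b_0$ and points $b_\pm$ on either side of it with $|b_\pm-b_0|=h<1/(4\nu)$.

Put $y:=(1-t)b_0$ with $0<t<h^2$, and take $x\in T_0(y)$ with $|x-b_0|\le t$. Since $|y-b_\pm|^2=(1-t)h^2+t^2<h^2$, each set $T_0(b_\pm)$ has a point at distance less than $h$ from $x$. That point lies in $B(b_\pm,1/\nu)$ and hence equals $b_\pm$. So $|x-b_\pm|<h$ for both signs, which is impossible for $x\in S$. \h

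\begin{Example}{\bf(the number of values may be unbounded).}
There is a multifunction $T\colon\C\tto\C$ satisfying the assumptions of Theorem~{\rm\ref{main}} such that the number of values of every continuous selection near the origin is unbounded.
\end{Example}
{\bf Proof}. Put $c_k:=2^{-k}$ for $k\ge2$. The discs $B(c_k,c_k/4)$ have disjoint closures. For $y=c_k+t\zeta$ with $|\zeta|=1$ and $0<t<c_k/4$, define
\[
T(y):=\big\{k^{-1}\min\{t,\,c_k/4-t\}\,w\;\big|\;w^k=\zeta\big\},
\]
and put $T(y):=\{0\}$ elsewhere. The local branches on the $k$th disc have derivatives of norm at most $1/k$. Hence $T$ is Lipschitzian, and its modulus on $B(0,r)$ tends to zero with $r$. Near the origin we thus have $|x|=o(|y|)$ on $\Gamma_T$ and $|y^*|\le o(1)|x^*|$ for its normals, which gives \eqref{ss} at the origin. At all other points the graph is locally semialgebraic. A circuit around $c_k$ permutes the $k$ branches cyclically, so a continuous selection must contain all of them. \h

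\section{Parameterized Coincidence Point Theorem}\label{coin}

We return to problem \eqref{cp} with a topological parameter space $P$ and with
\begin{equation}\label{comp}
G(x,p)=H\big(g(x,p)\big),\qquad H\colon\R^d\tto\R^m,\quad g\colon\R^n\times P\to\R^d.
\end{equation}
Fix $(\ox,\op)$, put $\ou:=g(\ox,\op)$, and let $\oy\in F(\ox)\cap H(\ou)$. No semismoothness is required of $g$. When $H$ is the identity, \eqref{cp} becomes \eqref{ge}.

\begin{Theorem}{\bf(continuous finite-valued coincidence points).}\label{cpt}
Assume the following:
\begin{enumerate}
\item[\bf(A1)] $F$ is closed and semismooth$^*$ around $(\ox,\oy)$, while $H$ is closed, semismooth$^*$, and Lipschitz-like with modulus $1$ around $(\ou,\oy)$.
\item[\bf(A2)] There are neighborhoods $U$ of $\ox$ and $P_0$ of $\op$ such that $g(\cdot,p)$ is $\ell$-Lipschitzian on $U$ for each $p\in P_0$, and $g(x,\cdot)$ is continuous on $P_0$ for each $x\in U$.
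\item[\bf(A3)] $\ell<\widehat\al(F,\ox,\oy)$.
\end{enumerate}
Then for each $\al\in(\ell,\widehat\al(F,\ox,\oy))$ there are a neighborhood $W$ of $\op$ and a continuous multifunction $\Sigma\colon W\tto U$ with nonempty finite values such that, for all $p,p'\in W$ and $x\in\Sigma(p)$,
\begin{equation}\label{c1}
F(x)\cap G(x,p)\ne\emptyset,\qquad|x-\ox|\le\frac{|g(\ox,p)-g(\ox,\op)|}{\al-\ell},
\end{equation}
\begin{equation}\label{c2}
\dist\big(x;\Sigma(p')\big)\le\frac{|g(x,p')-g(x,p)|}{\al-\ell}.
\end{equation}
Moreover, the right-hand side of \eqref{c2} bounds $|x'-x|$ for every $x'\in\Sigma(p')$ with $(x',p')$ sufficiently close to $(x,p)$.
\end{Theorem}
{\bf Proof}. Take $\al'\in(\al,\widehat\al(F,\ox,\oy))$. Theorem~\ref{main}(ii) gives finite-valued local selections $T_F$ of $F^{-1}$ and $T_H$ of $H$ with moduli $1/\al'$ and $\al'/\al$, respectively. On a small open ball $V$ centered at $\ou$, the composition $R:=T_F\circ T_H$ is finite-valued and $(1/\al)$-Lipschitzian, and $R(\ou)=\{\ox\}$.

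The set $\Gamma_R$ is $(1/\al)$-thin at each of its points. Indeed, let $(x_\nu,u_\nu)\to(x,u)$ in $\Gamma_R$, with $y_\nu\in T_H(u_\nu)$ and $x_\nu\in T_F(y_\nu)$. Every subsequence has a further subsequence along which $y_\nu\to y$, where $y\in T_H(u)$ and $x\in T_F(y)$. Thinness of the two selections gives $|x_\nu-x|\le|y_\nu-y|/\al'\le|u_\nu-u|/\al$ for its large indices.

Choose $r>0$ such that $X:=\cl B(\ox,r)\subset U$ and $\cl B(\ou,\al r)\subset V$. Choose an open neighborhood $W\subset P_0$ of $\op$ on which $|g(\ox,p)-\ou|<(\al-\ell)r$. For $p\in W$, the multifunction $x\mapsto R(g(x,p))$ maps $X$ into itself and is a contraction with constant $\ell/\al$. Let $\Sigma(p)$ be the compact set of its fixed points in $X$. Nadler's iteration \cite{nad} (see also \cite{lim}) shows that $\Sigma(p)\ne\emptyset$ and
\[
\dist\big(x;\Sigma(p)\big)\le\frac{\dist\big(x;R(g(x,p))\big)}{1-\ell/\al}\quad\mbox{for all }\;x\in X.
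\]
This implies \eqref{c2}. By (A2), $g(\cdot,p')\to g(\cdot,p)$ uniformly on $X$ as $p'\to p$, so $\Sigma$ is continuous.

Each $x\in\Sigma(p)$ solves \eqref{cp} by the definition of $R$. Since $R(\ou)=\{\ox\}$, we have
\[
\al|x-\ox|\le|g(x,p)-\ou|\le\ell|x-\ox|+|g(\ox,p)-\ou|,
\]
which proves \eqref{c1}. If $x'\in\Sigma(p')$ and $(x',p')$ is close to $(x,p)$, then thinness of $\Gamma_R$ gives
\[
\al|x'-x|\le|g(x',p')-g(x,p)|\le\ell|x'-x|+|g(x,p')-g(x,p)|.
\]
This is the last assertion of the theorem. For $p'=p$ it shows that all points of the compact set $\Sigma(p)$ are isolated, so $\Sigma(p)$ is finite. \h

The form \eqref{comp} covers every multifunction $G$ with a Euclidean parameter that is closed, semismooth$^*$, and Lipschitz-like jointly in $(x,p)$, provided that its modulus $\ell_0$ in $x$ is less than $\widehat\al(F,\ox,\oy)$. Indeed, let $L$ be its modulus in $p$, choose $\ell\in(\ell_0,\widehat\al(F,\ox,\oy))$, and put $g(x,p):=(\ell x,tp)$ and $H(u,v):=G(u/\ell,v/t)$. Then $H$ has modulus $(\ell_0^2/\ell^2+L^2/t^2)^{1/2}$, which is at most $1$ for large $t$.

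Along paths of parameters we obtain single-valued solutions. The passage from finitely many values to one is the classical path lifting argument for light open mappings \cite{flo,why}.

\begin{Theorem}{\bf(continuous coincidence points along paths).}\label{path}
In the setting of Theorem~{\rm\ref{cpt}}, let $\pi\colon I\to W$ be a continuous path on a compact interval, let $t_0\in I$, and let $x_0\in\Sigma(\pi(t_0))$. Then there is a continuous mapping $\sigma\colon I\to\R^n$ with $\sigma(t_0)=x_0$ and $\sigma(t)\in\Sigma(\pi(t))$ on $I$. In particular, if $P$ is an interval, then \eqref{cp} has a continuous single-valued solution near $\op$ satisfying \eqref{c1}.
\end{Theorem}
{\bf Proof}. Take partitions of $I$ that contain $t_0$ and have mesh tending to zero. For the $\nu$th partition, start from $x_0$ and move away from $t_0$ in both directions. At each node $t$ choose a point of $\Sigma(\pi(t))$ nearest to the preceding one. Let $\sigma_\nu$ be the piecewise affine interpolant. Since $\Sigma\circ\pi$ is uniformly continuous, $\dist(\sigma_\nu(t);\Sigma(\pi(t)))\to0$ uniformly on $I$.

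Fix $t\in I$ and surround the points of $\Sigma(\pi(t))$ by disjoint open balls of arbitrarily small radius. On some interval around $t$ and for all large $\nu$, the curve $\sigma_\nu$ stays in the union of these balls, and hence in one of them. The sequence is therefore equicontinuous. By the Arzel\`a--Ascoli theorem, a subsequence converges to the required mapping. \h

\section{Parameterized Generalized Equations and Implicit Functions}\label{pge}

Consider now a generalized equation in Robinson's form
\begin{equation}\label{rge}
0\in f(x,p)+F(x),
\end{equation}
where $f\colon\R^n\times P\to\R^m$, and let $\ox$ be a solution for $p=\op$. For $F\equiv\{0\}$ this is the implicit function problem. The next result replaces the strong regularity assumption of \cite{rob} by metric regularity and semismoothness$^*$, at the price of finite branching.

\begin{Theorem}{\bf(implicit functions under metric regularity).}\label{ift}
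Let $\Phi:=f(\cdot,\op)+F$ be closed and semismooth$^*$ around $(\ox,0)$, and let $0\le\ell<\al<\widehat\al(\Phi,\ox,0)$. Suppose that there are neighborhoods $U$ of $\ox$ and $P_0$ of $\op$ such that $f(\cdot,p)-f(\cdot,\op)$ is $\ell$-Lipschitzian on $U$ for each $p\in P_0$, and $f(x,\cdot)$ is continuous on $P_0$ for each $x\in U$. Then \eqref{rge} has a continuous finite-valued solution $\Sigma$ near $\op$ with $\Sigma(\op)=\{\ox\}$ and
\[
\dist\big(x;\Sigma(p')\big)\le\frac{|f(x,p')-f(x,p)|}{\al-\ell}\quad\mbox{for all }\;p,p'\;\mbox{ near }\;\op,\;x\in\Sigma(p).
\]
If $P$ is an interval, then $\Sigma$ has a continuous single-valued selection near $\op$.

The assumptions hold with some $\ell$ and $\al$ whenever $f$ and $\nabla_xf$ are continuous, $F$ is closed and semismooth$^*$ around $(\ox,-f(\ox,\op))$, and $\Phi$ is metrically regular around $(\ox,0)$.
\end{Theorem}
{\bf Proof}. Apply Theorems~\ref{cpt} and~\ref{path} to $\Phi$, the identity mapping $H$, and $g(x,p):=f(x,\op)-f(x,p)$. In the situation of the last assertion, $\Phi$ is closed and semismooth$^*$ around $(\ox,0)$, since it differs from $F$ by a $C^1$ mapping. Continuity of $\nabla_xf$ allows us to make $\ell$ arbitrarily small by shrinking $U$ and $P_0$. \h

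The last example exhibits the drift mentioned in the introduction. It adapts the classical moving-gap examples for continuous multifunctions (see \cite[Chapter~1]{ac}) and shows that semismoothness$^*$ cannot be omitted from our theorems.

\begin{Example}{\bf(drift without semismoothness).}\label{drift}
There are a closed-graph mapping $F\colon\R\tto\R^2$ with $\widehat\al(F,0,0)\ge1/3$ and a continuous path $g\colon[0,1]\to\R^2$ with $g(0)=0$ such that the inclusion $g(p)\in F(x)$ has no continuous solution near $p=0$, whether single-valued or finite-valued.
\end{Example}
{\bf Proof}. Identify $\R^2$ with $\C$. For $k\ge1$ put
\[
r_k:=4^{-k},\qquad w_k(y):=\frac{r_k}2-\big||y|-r_k\big|.
\]
The annuli $\{w_k>0\}$ are disjoint. For $y$ in the $k$th annulus, obtain $T(y)$ by removing from $\R$ the disjoint open intervals of radius $w_k(y)$ centered at the points of $r_k(\arg y+2\pi\mathbb Z)$. For all other $y$ put $T(y):=\R$. On the $k$th annulus,
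\[
\dist\big(x;T(y)\big)=\max\big\{0,\;w_k(y)-\dist\big(x;r_k(\arg y+2\pi\mathbb Z)\big)\big\},
\]
and the gradient of $r_k\arg y$ has norm at most $2$. Hence $T$ is closed-valued and $3$-Lipschitzian. So $F:=T^{-1}$ has closed graph and $\widehat\al(F,0,0)\ge1/3$.

Choose disjoint closed intervals $I_k\subset(0,1]$ tending to $0$. Let $g$ be a continuous path with $g(0)=0$ that runs $4^k$ times around the circle $|y|=r_k$ during $I_k$. Suppose that $\sigma(p)\in T(g(p))$ is continuous near $0$, and let $\theta$ be a continuous argument of $g$ on $I_k$ for large $k$. The function $\sigma-r_k\theta$ avoids $2\pi r_k\mathbb Z$, so it changes by less than $2\pi r_k$ on $I_k$. Since $r_k\theta$ changes by $2\pi$, the oscillation of $\sigma$ on $I_k$ is at least $2\pi(1-r_k)$. This contradicts continuity at $0$. A continuous finite-valued solution would yield a single-valued one by the proof of Theorem~\ref{path}. \h

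\section{Conclusions}\label{conc}

In Euclidean spaces, a closed semismooth$^*$ covering mapping has finite-valued local right inverses whose Lipschitz moduli come arbitrarily close to the reciprocal of the covering constant. For this class of mappings, the continuity question of \cite{amz} thus has the following answer. Continuous finite-valued solutions exist over every parameter space, throughout the range $\ell<\widehat\al$ and with the error bound \eqref{eb}. Continuous single-valued solutions exist along parameter paths. They may fail to exist for two parameters, and without semismoothness$^*$ they may fail to exist for one.

Several questions remain open. Our proof uses the Euclidean structure. For other finite-dimensional norms it gives finite-valued Lipschitzian selections by equivalence of norms, but we do not know whether the loss of modulus can still be made arbitrarily small. It would also be useful to find compactness conditions under which the results extend to Hilbert spaces, and to estimate the number of values in terms of $\mu-\lm$ for classes of data where this number is bounded.

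\end{document}
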